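# Approximation of Fixed Points of Quasi-Nonexpansive Mappings in Lebesgue–Bochner Spaces: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

We determine the spaces $L_p(X)$, $1<p<\infty$, in which fixed points of quasi-nonexpansive mappings on finite-dimensional convex sets can be approximated efficiently from evaluations of the mapping and the norm. If the $p$th power of the norm of $X$ is a polynomial, a deterministic algorithm reaches residual $\varepsilon$ at a cost polynomial in the dimension $d$ and in $\log(M/\varepsilon)$, where $M$ is a scaling bound. It never evaluates the norm, and it also applies to the Schatten classes of even exponent. In every other case, even randomized algorithms need $2^{\Omega(\sqrt d)}$ evaluations of the mapping, the norm and its gradient, while $\log(M/\varepsilon)$ stays polynomial in $d$. Thus $L_p$ is tractable exactly when $p$ is an even integer, and $L_p(L_q)$ exactly when $q$ is an even integer dividing $p$. The mappings in the lower bound are Lipschitz and contract distances to their fixed point; they are not claimed to be nonexpansive.

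## 1. Introduction

All Banach spaces in this paper are real and nonzero. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $B(r)$ for the closed Euclidean ball of radius $r$ about the origin, and $L_p(X)$ for the Bochner space $L_p([0,1];X)$, where $1<p<\infty$. Let $C$ be a closed convex set and let $T:C\to C$ have a nonempty fixed point set $F(T)$. The mapping $T$ is *quasi-nonexpansive* if
$$\|Tx-z\|\le\|x-z\|,\qquad x\in C,\ z\in F(T).\tag{1.1}$$

In a Hilbert space, Nakajo and Takahashi [2] combined the Mann step $y_n=\alpha_nx_n+(1-\alpha_n)Tx_n$ with projections involving the sets
$$C_n=\{z\in C:\|z-y_n\|\le\|z-x_n\|\}.\tag{1.2}$$
In other Banach spaces these sets need not be convex. Matsushita and Takahashi [3] replaced the norm by a functional built from the duality mapping. Chen, Wan, Yuan and Zheng [1] used the Bregman distance $D_f(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle$ of a Legendre function and sets of the form
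$$C_n=\{z\in C:D_f(z,y_n)\le D_f(z,x_n)\},\tag{1.3}$$
which are always cut out by half-spaces. They obtained strong convergence for weak Bregman relatively nonexpansive mappings; see also [4].

Remark 2.7 of [1] asserts that this framework, with $f=\frac12\|\cdot\|^2$, includes the nonexpansive mappings. Example 2.2 below shows that it does not. The remark nevertheless raises a question: in which spaces can the metric inequality (1.1) be exploited as efficiently as a half-space?

Half-spaces lead to fast algorithms. For the Euclidean norm, the ellipsoid method reaches residual $\varepsilon$ in time polynomial in the dimension and $\log(1/\varepsilon)$ [5, 6]; a related method for variational inequalities appears in [7]. Haslebacher, Lill, Schnider and Weber [8] proved a polynomial bound on the number of evaluations for $\ell_p$-contractions of the cube and asked about general norms. Daskalakis, Farina and Zhang [9] obtained polynomial time for $\ell_p^d$ with $p$ even. Polynomial time on the cube is now known for every fixed $1\le p<\infty$ [10, 11], and quasi-polynomial time for $p=\infty$ [12]. These algorithms work with a norm given explicitly in coordinates.

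Like the methods of [1–3], the methods considered here meet the geometry only through the norm and its gradient. We prove that polynomially many evaluations suffice for all finite-dimensional quasi-nonexpansive problems in $L_p(X)$ if and only if $\|\cdot\|_X^p$ is a polynomial.

Several ingredients come from earlier work. Polynomiality of an even power of the norm is the key idea of [9], and spaces with polynomial norms were studied by Reznick [13]. Our lower bound uses an exponentially long path, as in [14], and random vectors revealed one at a time, as in [15, 16]. Inversion of the $p$-cosine transform for non-even $p$ is classical [17]. Proposition 2.9 is a quantitative analogue for every non-polynomial norm, and it is what makes the two bounds meet.

## 2. Preliminaries

**Definition 2.1.** We say that $\|\cdot\|^p$ is *a polynomial* if its restriction to every finite-dimensional subspace is a polynomial.

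In that case $p$ is an even integer. It suffices to check subspaces of dimension at most two, because a function that has degree at most $p$ on every affine line is a polynomial, by Lagrange interpolation in each variable.

**Example 2.2.** In $\ell_4^2$, let $z=(1,0)$, $Tx=2z-x$ and $f=\frac12\|\cdot\|^2$. Then $T$ is an isometry with fixed point $z$. For $x=(2,1)$,
$$D_f(z,Tx)=1>\frac12+\frac1{2\sqrt{17}}=D_f(z,x).$$
So $T$ is not quasi-Bregman nonexpansive with respect to $f$.

**Definition 2.3.** Let $M\ge2$. A *problem of size $(d,M)$* consists of a norm $\|\cdot\|$ on $\mathbb R^d$, a compact convex set $C$ and a quasi-nonexpansive mapping $T:C\to C$, such that
$$M^{-1}|x|\le\|x\|\le M|x|,\qquad B(1/M)\subset C\subset B(M).$$
It is a problem *in $E$* if $(\mathbb R^d,\|\cdot\|)$ is linearly isometric to a subspace of $E$.

**Definition 2.4.** A *method* receives $d$, $M$, $C$ and $\varepsilon\in(0,1]$, and makes adaptive, possibly random, queries. A query returns either $Tx$ at a chosen $x\in C$, or the value of the norm at a chosen vector together with its gradient, if that exists. The method *succeeds* if it outputs $x\in C$ with $\|x-Tx\|\le\varepsilon$.

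The space $E$ is *tractable* if some method succeeds with probability at least $1/2$ on every problem in $E$, using a number of queries bounded by a polynomial in $d$ and $\log(M/\varepsilon)$.

Operation counts refer to exact real arithmetic with square roots and a separation oracle for $C$.

**Lemma 2.5** (ellipsoid method; see [18]). *Given an ellipsoid in $\mathbb R^N$ with centre $c$ and a vector $g\ne0$, one can compute in $O(N^2)$ operations an ellipsoid that contains its half $\{x:\langle g,x-c\rangle\le0\}$ and has at most $e^{-1/(2N+2)}$ times its volume. Starting from a ball of radius $R$, after more than $2N(N+1)\ln(R/r)$ such steps the ellipsoid contains no ball of radius $r$.*

The next lemma does not assume that $P$ is convex.

**Lemma 2.6.** *Let $C$ be as in Definition 2.3, let $P$ be differentiable and let $0<\theta\le1$. With $O(d^2\log(dM/\theta))$ ellipsoid steps one can compute a finite nonempty set $S\subset C$ with the following property. For every $y\in C$ there are $c\in S$ and a point $w$ among the $2d$ points*
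$$(1-\theta)y\pm(\theta/M)e_i\in C\tag{2.1}$$
*such that $\langle\nabla P(c),w-c\rangle\ge0$.*

*Proof.* Start from $B(M)$. At a centre outside $C$, cut with a separating vector. At a centre $c\in C$, put $c$ into $S$ and cut with $\nabla P(c)$. If this gradient is zero, stop; the conclusion is then immediate.

Otherwise continue until the ellipsoid contains no ball of radius $\theta/(M\sqrt d)$. The convex hull of the points (2.1) contains such a ball, so one of them violates a cut. Since that point lies in $C$, the cut is a gradient cut. ∎

**Lemma 2.7.** *If $Q=\|\cdot\|^k$ is a polynomial, then*
$$Q\Big(\frac{a+b}2\Big)\le\frac{Q(a)+Q(b)}2-2^{1-2k}Q(a-b).$$

*Proof.* Put $u=(a+b)/2$, $v=(a-b)/2$ and $g(t)=\frac12\big(Q(u+tv)+Q(u-tv)\big)-Q(u)$. The polynomial $g$ is even and convex, and $g(0)=0$. Hence $0\le g\le g(1)$ on $[-1,1]$. Its coefficient of $t^k$ is $Q(v)$, so Chebyshev's extremal property gives $g(1)\ge2^{1-k}Q(v)$. ∎

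We now turn to norms that are not polynomial.

**Lemma 2.8.** *Suppose that $\|\cdot\|_X^p$ is not a polynomial. There is $\alpha=\alpha(X,p)$ such that for every even $m\ge0$ some linear map $A_m:\mathbb R^2\to X$ of norm at most one satisfies*
$$|c_m|\ge(m+2)^{-\alpha},\qquad c_m:=\frac1{2\pi}\int_0^{2\pi}\|A_m(\cos t,\sin t)\|^pe^{-imt}\,dt.$$

*Proof.* Suppose first that $p$ is not an even integer. Take $A_m(x_1,x_2)=x_1e$ with $\|e\|=1$. Then $c_0>0$, and integration by parts gives
$$c_{m+2}=\frac{p-m}{p+m+2}\,c_m.$$
Thus no $c_m$ vanishes, and $|c_m|$ has order $m^{-p-1}$.

Now let $p$ be even, and identify $\mathbb R^2$ with $\mathbb C$. Choose a real-linear $A:\mathbb C\to X$ for which $\Gamma(w)=\|Aw\|^p$ is not a polynomial. On the unit circle, $\Gamma$ has only even frequencies. Those of modulus at most $p$ extend homogeneously to polynomials. Hence $\Gamma$ has a Fourier coefficient $\gamma_0\ne0$ at some even frequency $m_0>p$. With $a=(m_0+p)/2$ and $b=(m_0-p)/2$,
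$$\frac1{2\pi}\int_0^{2\pi}\Gamma(e^{i\psi}w)e^{-im_0\psi}\,d\psi=\gamma_0\,w^a\bar w^{-b}\qquad(w\neq0).\tag{2.2}$$
Replace $w$ by $w-\lambda\bar w$, where $|w|=1$ and $0<\lambda<1$. The right side becomes
$$\gamma_0\,w^{m_0}(1-\lambda w^{-2})^a(1-\lambda w^2)^{-b}.$$
Its coefficient at frequency $m=m_0+2l$ is $\gamma_0q_l(\lambda)$, where
$$q_l(\lambda)=\sum_{j=\max(0,-l)}^a(-1)^j\binom aj\binom{l+j+b-1}{b-1}\lambda^{l+2j}.$$
For $m\ge0$ we have $-l\le a$, so $q_l$ is a nonzero polynomial.

For $l\ge1$, write $q_l=\lambda^lR_l$, where $\deg R_l\le2a$ and $R_l(0)\ge1$. Interpolate $R_l$ at $2a+1$ equally spaced points of $[1-\frac1{2l},1-\frac1{4l}]$ and evaluate at zero. At one of these points, $|R_l|\ge c\,l^{-2a}$, with $c>0$ depending only on $a$. Also $\lambda^l\ge1/2$ there.

By (2.2), for some $\psi$ the $m$th Fourier coefficient of $w\mapsto\Gamma(e^{i\psi}(w-\lambda\bar w))$ has modulus at least $|\gamma_0q_l(\lambda)|$. Take
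$$A_mw=\frac{A\big(e^{i\psi}(w-\lambda\bar w)\big)}{2\|A\|}.$$
A sufficiently large $\alpha$ absorbs the constants and the finitely many cases $l\le0$. ∎

For a smooth function $g$, put
$$[g]_r(\xi)=\sum_{i=0}^r\frac{\|D^ig(\xi)\|}{i!}.$$
The formulas of Leibniz and Faà di Bruno give
$$[gh]_r\le[g]_r[h]_r,\qquad[\psi\circ g]_r(\xi)\le[\psi]_r(g(\xi))\,\max\{1,[g]_r(\xi)\}^r.\tag{2.3}$$

**Proposition 2.9.** *Suppose that $\|\cdot\|_X^p$ is not a polynomial. There is a positive integer $\kappa=\kappa(X,p)$ with the following property. Let $N\ge3$, and let $\varphi$ be a smooth real function on $\mathbb R^N\setminus\{0\}$ such that $\varphi(\lambda\xi)=\varphi(\xi)$ for all $\lambda\ne0$ and*
$$[\varphi]_{\kappa N}(\xi)\le N^{-\kappa N}\qquad(|\xi|=1).\tag{2.4}$$
*Then $|\xi|(1+\varphi(\xi))^{1/p}$ is a norm on $\mathbb R^N$, and the resulting space embeds isometrically in $L_p(X)$.*

*Proof.* Give the sphere and the group $O(N)$ their invariant probability measures. Let $H_m$ be the space of spherical harmonics of degree $m$, of dimension $h_m\le(m+1)^N$. The spaces $H_m$ are absolutely irreducible and mutually inequivalent under $O(N)$, and the spherical Laplacian $\Delta_S$ acts on $H_m$ as $-m(m+N-2)$; see [19].

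For even $m$, put $G_m(\xi)=\|A_m(\xi_1,\xi_2)\|^p$, so that $0\le G_m\le1$ on the sphere. Let $g_m$ be the projection of $G_m$ onto $H_m$. With $\rho^2=\xi_1^2+\xi_2^2$,
$$\|g_m\|_2\ge\Big|\int G_m(\xi)(\xi_1-i\xi_2)^m\,d\xi\Big|=|c_m|\int\rho^{m+p}\,d\xi.$$
The set $\{\rho^2\ge1-t\}$ has measure $t^{(N-2)/2}$. For $t=1/(m+p+2)$, we have $\rho^{m+p}\ge1/2$ on this set. Lemma 2.8 therefore gives a constant $\beta=\beta(X,p)$ such that
$$\|g_m\|_2\ge(m+2)^{-\beta N}.\tag{2.5}$$

The operator $Y\mapsto\int\langle Y,g_m\circ R\rangle\,(G_m\circ R)\,dR$ commutes with $O(N)$. By Schur's lemma it acts on $H_m$ as a scalar, and its trace there is $\|g_m\|_2^2$. Hence the component $\varphi_m\in H_m$ of $\varphi$ satisfies
$$\varphi_m(\xi)=\int k_m(R)G_m(R\xi)\,dR,\qquad k_m(R)=\frac{h_m\langle\varphi_m,g_m\circ R\rangle}{\|g_m\|_2^2}.\tag{2.6}$$
By (2.5), $|k_m|\le(m+2)^{(\beta+1)N}\|\varphi_m\|_2$.

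Let $s=\lceil(\beta+1)N\rceil+2$. On functions homogeneous of degree zero, $\Delta_S=|\xi|^2\Delta$. At unit vectors, $[\,|\xi|^2\Delta g]_{r-2}\le4Nr^2[g]_r$, and so
$$|\Delta_S^s\varphi|\le(16Ns^2)^s[\varphi]_{2s}.$$
For large $\kappa$, condition (2.4) makes both $|\varphi|$ and $|\Delta_S^s\varphi|$ at most $2^{-s}$. It follows that $\|\varphi_m\|_2\le(m+2)^{-s}$, and hence that $|k_m|\le(m+2)^{-2}$, for every even $m$. The odd components vanish, and $\sum\varphi_m$ converges uniformly to $\varphi$.

Finally, let $Z=\sum_{m\text{ even}}(m+2)^{-2}\int G_m\,d\xi$, so that $0<Z<1$. By (2.6),
$$|\xi|^p(1+\varphi(\xi))=\sum_{m\text{ even}}\int\Big(\frac{(m+2)^{-2}}Z+k_m(R)\Big)G_m(R\xi)\,dR.$$
The weights are nonnegative and define a finite Borel measure $\nu$ on $\{0,2,4,\dots\}\times O(N)$. The identity describes a linear isometry into $L_p(\nu;X)$. After normalization, $\nu$ is an image of Lebesgue measure, so $L_p(\nu;X)$ embeds isometrically in $L_p(X)$. ∎

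**Lemma 2.10** (see [20]). *If $a$ is uniformly distributed on the unit sphere of $\mathbb R^m$, $|x|\le1$ and $\tau>0$, then $\Pr(|\langle x,a\rangle|>\tau)\le2e^{-m\tau^2/2}$.*

## 3. Main Results

We begin with the algorithm. It searches for the polynomial $\|\cdot-z\|^k$ rather than for the point $z$, because the inequality in (1.2) is linear in that polynomial.

**Theorem 3.1.** *Fix an even integer $k\ge2$. There is a deterministic method that succeeds on every problem of size $(d,M)$ for which $\|\cdot\|^k$ is a polynomial. It uses*
$$O_k\big(d^{2k}\log(dM/\varepsilon)\big)$$
*evaluations of $T$ and no evaluations of the norm. Its total number of operations is polynomial in $d$ and $\log(M/\varepsilon)$.*

*Proof.* Let $\mathcal P$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$, with the Euclidean norm of the coefficients. Its dimension is $D=\binom{d+k}k$. Fix $z\in F(T)$ and put $\Phi=\|\cdot-z\|^k\in\mathcal P$.

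On $B(1)$ we have $0\le\Phi\le(2M^2)^k$. Each monomial involves at most $k$ variables, so each coefficient of $\Phi$ is $O_k(M^{2k})$. Thus one can choose $\Lambda\ge1$, depending only on $k,d,M$, with $\log\Lambda=O_k(\log(dM))$ and
$$|\Phi|\le\Lambda,\qquad|P(x)|\le\Lambda|P|,\qquad|\nabla P(x)|\le\Lambda|P|\qquad(P\in\mathcal P,\ x\in C).$$
Set
$$\delta=2^{1-2k}(\varepsilon/M^2)^k,\qquad\theta=\frac\delta{8\Lambda^2M},\qquad r=\frac\delta{8\Lambda M}.$$

Run the ellipsoid method in $\mathcal P$, starting from the ball of radius $2\Lambda$ about zero. Let $P_n$ be the current centre. If $|P_n|>2\Lambda$, cut with the vector $P_n$; this retains the initial ball. Otherwise compute the set $S_n$ of Lemma 2.6 for $P_n$, and perform the following step:
$$\begin{aligned}
&x_n\in\operatorname{argmin}\{P_n(x):x\in S_n\},\\
&\text{stop and output }x_n\text{ if }|x_n-Tx_n|\le\varepsilon/M,\\
&y_n=\tfrac12(x_n+Tx_n),\\
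&\text{find }c_n,w_n\text{ for }y_n\text{ as in Lemma 2.6},\\
&L_n(P)=P(y_n)-P(x_n)+P(c_n)+\langle\nabla P(c_n),w_n-c_n\rangle-P(w_n),\\
&\text{cut with the half-space }\{P:L_n(P)\le L_n(P_n)\}.
\end{aligned}\tag{3.1}$$
Any output has residual at most $\varepsilon$.

Suppose that the step does not stop. Then $\|x_n-Tx_n\|>\varepsilon/M^2$. By (1.1) and Lemma 2.7, $\Phi(y_n)-\Phi(x_n)\le-\delta$. Since $\Phi$ is convex, the remaining terms of $L_n(\Phi)$ have nonpositive sum. Therefore
$$L_n(\Phi)\le-\delta.$$
On the other hand, $P_n(c_n)\ge P_n(x_n)$ and $|w_n-y_n|\le2\theta M$. Lemma 2.6 gives
$$L_n(P_n)\ge P_n(y_n)-P_n(w_n)\ge-4\Lambda^2\theta M=-\delta/2.$$
In particular $L_n\ne0$. Its norm is at most $\Lambda(4+2M)\le4\Lambda M$, so every cut retains the ball of radius $r$ about $\Phi$. This ball lies in the initial one.

By Lemma 2.5, the method stops within $2D(D+1)\ln(2\Lambda/r)+1$ steps. Each step uses at most one evaluation of $T$ and polynomially many operations. ∎

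**Corollary 3.2.** *For fixed even $k$, the bounds of Theorem 3.1 hold for all problems in $L_k$, in the Sobolev spaces $W^{m,k}$ with norm $(\sum_{|\alpha|\le m}\|\partial^\alpha u\|_k^k)^{1/k}$, and in the Schatten class $S_k$. In particular, they hold for nonexpansive self-mappings of the sets $C$ in Definition 2.3.*

*Proof.* In each case the $k$th power of the norm is a polynomial. For $S_k$ it equals $\operatorname{tr}\big((A^*A)^{k/2}\big)$. A nonexpansive self-mapping of $C$ has a fixed point by Brouwer's theorem. ∎

The closest earlier result is the following.

**Theorem DFZ** (see [9]). *For even $p$, an $\varepsilon$-approximate fixed point of an $\ell_p$-nonexpansive self-mapping of a well-described compact convex subset of $\mathbb R^d$ can be computed in time polynomial in $p$, $d$, the size of the description and $\log(1/\varepsilon)$.*

**Remark 3.3.** Theorem DFZ has a better dependence on the exponent. Theorem 3.1 covers every polynomial norm of fixed degree and needs no description of that norm.

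We next prove that, among the spaces $L_p(X)$, polynomiality is also necessary.

**Theorem 3.4.** *Suppose that $\|\cdot\|_X^p$ is not a polynomial. There is $c=c(X,p)$ such that, for every $n\ge2$, there exist*
$$d\le cn^2,\qquad M\le2^{n^c},\qquad\gamma\ge2^{-n^c},$$
*and a family of problems of size $(d,M)$ in $L_p(X)$, all on the same set $C$, with the following properties.*

*(i) Each mapping $T$ is Lipschitz and has a unique fixed point $z$, and*
$$\|Tx-z\|\le(1-\gamma)\|x-z\|,\qquad x\in C.$$

*(ii) For every method making fewer than $2^n$ queries, there is a problem in the family on which, with probability at least $1-2^{-n}$, its output satisfies*
$$\|x-z\|>\tfrac12\qquad\text{and}\qquad\|x-Tx\|>\tfrac\gamma2.$$

*Proof.* Put
$$\theta=\tfrac1{25},\qquad\tau=\theta^2/8,\qquad h=\theta^2/16,\qquad m=\lceil8n/\tau^2\rceil,\qquad d=(n+1)m.$$
Write $x=(x_0,\dots,x_n)$ with blocks $x_j\in\mathbb R^m$, and let $C=\{x:|x_j|\le1\text{ for all }j\}$.

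A problem is specified by unit vectors $\omega$ and $a_v$ in $\mathbb R^m$, where $v$ ranges over the binary words of length $|v|<n$. Its fixed point will be
$$z=(-\omega,0,\dots,0).$$
For a word $v$ of length at most $n$, define
$$s_i(v)=v_i\,a_{v_1\cdots v_{i-1}},\qquad1\le i\le|v|.$$
The blocks $1,\dots,n$ will act as a binary counter. Once the preceding blocks represent $v$, the norm will favour the value $a_v$ in the next block.

*Step 1. The norm.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/25]$, vanishes on $[1/16,\infty)$, and satisfies $|\chi^{(i)}|\le c_0^{i+1}(i!)^2$. The usual construction from $e^{-1/t}$ has these properties.

Let $1\le j\le n$. For $|v|=j-1$, put
$$b_v=(\omega,s_1(v),\dots,s_{j-1}(v),0).$$
For $\xi=(\xi_0,\dots,\xi_j)\in(\mathbb R^m)^{j+1}$ and $t=\langle\xi_0,\omega\rangle$, define
$$F_j(\xi)=t\sum_{|v|=j-1}\ \prod_{i=0}^j\chi\big(|\xi_i/t-b_{v,i}|^2\big)\,a_v,$$
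with $F_j(\xi)=0$ when $t=0$.

If two words first differ at position $i$, the corresponding blocks $b_{v,i}$ are at distance one. Thus the summands have disjoint supports away from the origin. On these supports,
$$|\xi_i|\le\tfrac54|t|\qquad(0\le i\le j).\tag{3.2}$$
Hence $F_j$ is smooth away from the origin. Also $F_j(\lambda\xi)=\lambda F_j(\xi)$ for all real $\lambda$.

For $0<\sigma\le1/10$, put
$$N_j(\xi)^2=|\xi_0|^2+\dots+|\xi_{j-1}|^2+|\xi_j-\sigma F_j(\xi)|^2.$$
Then $N_j^p=|\xi|^p(1+\varphi_j)$, where
$$\varphi_j=(1+g_j)^{p/2}-1,\qquad g_j=\frac{\sigma^2|F_j|^2-2\sigma\langle\xi_j,F_j\rangle}{|\xi|^2}.$$

We check (2.4) with $N=(j+1)m$ and $r=\kappa N=O(n^2)$. At a unit vector in the support of $F_j$, (3.2) gives $|t|\ge1/(2\sqrt{n+1})$. By (2.3), the quantities $[1/t]_r$ and $[\,|\xi_i/t-b_{v,i}|^2]_r$ are at most $2^{\operatorname{poly}(n)}$. So is $[\chi]_r$. One composition and a product of at most $n+2$ factors then give $[F_j]_r\le2^{\operatorname{poly}(n)}$. Consequently,
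$$[g_j]_r\le\sigma\,2^{\operatorname{poly}(n)}.$$
When $[g_j]_r\le1/2$, the binomial series gives $[\varphi_j]_r=O_p([g_j]_r)$. All these estimates are uniform in $j$, $\omega$ and the vectors $a_v$. We may therefore fix $\sigma=2^{-n^{c_1}}$, with $c_1=c_1(X,p)$, so that (2.4) always holds.

By Proposition 2.9, each $N_j$ is the norm of a subspace of $L_p(X)$. Condition (2.4) also yields
$$\tfrac12|\xi|^p\le N_j(\xi)^p\le\tfrac32|\xi|^p,\qquad|\nabla N_j^p(\xi)|\le2p|\xi|^{p-1}.\tag{3.3}$$
Set
$$K=(n+4)^p,\qquad\eta=\frac{\sigma^2\theta^2}{64K^2},\qquad\gamma=h\eta^{n+1},$$
and define
$$\|u\|^p=|u_0|^p+\sum_{j=1}^n\eta^jN_j(u_0,\dots,u_{j-1},\sigma u_j)^p.\tag{3.4}$$
The Euclidean term is covered by Proposition 2.9 with $\varphi=0$. A finite $\ell_p$-sum of copies of $L_p(X)$ is isometric to $L_p(X)$, so (3.4) is the norm of a subspace of $L_p(X)$. By (3.3),
$$\tfrac12\eta^n\sigma^p|u|^p\le\|u\|^p\le2|u|^p.$$
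Thus $d$, $\gamma$ and a common choice of $M$ satisfy the stated bounds.

*Step 2. The mapping.* Let $\lambda_\alpha(t)=\min\{1,\max\{0,2-t/\alpha\}\}$, and put
$$\operatorname{near}(y)=\lambda_{2\theta}(|y|),\qquad\operatorname{far}(y)=1-\lambda_\theta(|y|),\qquad\operatorname{orth}(y,a)=\lambda_\tau(|\langle y,a\rangle|).$$
For every $y$, at least one of $\operatorname{near}(y)$ and $\operatorname{far}(y)$ equals one. For $|v|\le n$, let
$$\mu_v(x)=\operatorname{near}(x_0)\operatorname{orth}(x_0,\omega)\prod_{i=1}^{|v|}\operatorname{near}(x_i-s_i(v)).$$

A *move* replaces one block of $x$. We use the following moves, where $1\le j\le n$, $|v|=j-1$, and $v01\cdots1$ is padded to length $n$.

| Type | Replacement | Weight |
|---|---|---|
| 0 | $x_0\mapsto0$ | $\operatorname{far}(x_0)\operatorname{orth}(x_0,\omega)$ |
| 1 | $x_j\mapsto0$ | $\mu_v(x)\operatorname{far}(x_j)\operatorname{orth}(x_j,a_v)$ |
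| 2 | $x_j\mapsto a_v$ | $\mu_v(x)\operatorname{far}(x_j-a_v)\big(1-\operatorname{orth}(x_j,a_v)\big)$ |
| 3 | $x_j\mapsto a_v$ | $\mu_{v01\cdots1}(x)$ |

For a move $\alpha$, denote its result by $y_\alpha(x)\in C$ and its weight by $w_\alpha(x)$. With $W=\sum_\alpha w_\alpha$, define
$$Tx=(1-h)x+h\,\frac{\sum_\alpha w_\alpha(x)y_\alpha(x)+\max\{1-W(x),0\}\,z}{\max\{W(x),1\}}.\tag{3.5}$$
This is a Lipschitz self-mapping of $C$.

*Step 3. Contraction towards $z$.* Fix a move of positive weight at $x$, acting on block $j$. Let $e$ be its displacement in that block, so that $\theta\le|e|\le2$. For $0\le\lambda\le h$, put
$$u(\lambda)=(1-\lambda)x+\lambda y_\alpha(x)-z.$$

Suppose first that $j\ge1$. Then $\mu_v(x)>0$, so
$$|x_0|<4\theta,\qquad|x_i-s_i(v)|<4\theta\quad(1\le i<j),$$
and $t=1+\langle x_0,\omega\rangle$ satisfies $|t-1|<2\tau$. Both $(4\theta+2\tau)/t$ and $\sigma/t$ are less than $1/5$. Hence $F_j=ta_v$ throughout the segment, and the corresponding term of (3.4), without its factor $\eta^j$, has derivative
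$$\frac d{d\lambda}N_j^p=pN_j^{p-2}\sigma^2\langle x_j+\lambda e-ta_v,e\rangle.$$
For type 1,
$$\langle x_j-ta_v,e\rangle=-|x_j|^2+t\langle a_v,x_j\rangle\le-\theta^2+4\tau.$$
For types 2 and 3,
$$\langle x_j-ta_v,e\rangle=-|e|^2+(1-t)\langle a_v,e\rangle\le-\theta^2+4\tau.$$
Now $4\tau=\theta^2/2$ and $\lambda|e|^2\le\theta^2/4$. Moreover $1/2\le N_j\le\sqrt{n+4}$, so $N_j^{p-2}\ge1/K$. The derivative is therefore at most
$$-\frac{p\sigma^2\theta^2}{4K}=-16pK\eta.\tag{3.6}$$

For type 0, we have $1/2\le|u_0(\lambda)|\le2$ and
$$\langle u_0(\lambda),e\rangle\le-\theta^2+2\tau+\lambda\le-\theta^2/4.$$
So (3.6) also bounds the derivative of $|u_0(\lambda)|^p$.

The terms of (3.4) with index below $j$ do not change. By (3.3), those with index above $j$ contribute at most $4pK\sum_{i>j}\eta^i\le8pK\eta^{j+1}$ to the derivative. Thus
$$\frac d{d\lambda}\|u(\lambda)\|^p\le-8pK\eta^{j+1}.$$
Since $\|u(0)\|^p\le2K$,
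$$\|u(h)\|^p\le(1-p\gamma)\|u(0)\|^p\le(1-\gamma)^p\|u(0)\|^p.$$
The point $(1-h)x+hz$ satisfies the same estimate, because $h\ge\gamma$. By (3.5), $Tx$ is a convex combination of these points. This proves (i).

*Step 4. What one query reveals.* Give $a_v$ the index whose $n$-digit binary expansion is $v10\cdots0$. This enumerates the vectors as $a^{(1)},\dots,a^{(2^n-1)}$. If a word $w$ of length $n$ has value $l\ge1$, then $a^{(l)}$ occurs among its blocks $s_i(w)$. Also, the value of $v01\cdots1$ is one less than the index of $a_v$.

For $1\le i<2^n$, call $x\in C$ *$i$-generic* if $|\langle x_0,\omega\rangle|\le\tau$ and
$$|\langle x_{|v|+1},a_v\rangle|\le\tau\quad\text{whenever }a_v\text{ has index at least }i.$$
We claim that, at such points, $Tx$ is given by a formula $T_i(x)$ involving only $x$ and $a^{(1)},\dots,a^{(i)}$.

Call a word $v$ *old* if all the vectors occurring among its blocks $s_l(v)$ have index below $i$. If $v$ is not old, then $\mu_v(x)=0$, since $\operatorname{near}(x_l-a)>0$ forces $\langle x_l,a\rangle>1-4\theta>\tau$. If $v$ is old, then $\mu_v(x)$ involves only vectors of index below $i$, because $\operatorname{orth}(x_0,\omega)=1$. It follows that:

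- the weight of type 0 is $\operatorname{far}(x_0)$;
- if $a_v$ has index at least $i$, its weights of types 1 and 2 are $\mu_v(x)\operatorname{far}(x_j)$ and zero;
- if $a_v$ has index greater than $i$, its weight of type 3 is zero, because $v01\cdots1$ is not old.

It remains to show that $W(x)\ge1$, so that $z$ disappears from (3.5). This is clear if $\operatorname{far}(x_0)=1$. Otherwise $\mu_\emptyset(x)=1$, and we choose a longest word $v$ with $\mu_v(x)=1$.

If $|v|=j-1<n$, maximality gives $\operatorname{far}(x_j)=\operatorname{far}(x_j-a_v)=1$. The weights of types 1 and 2 for $v$ then sum to one. If $|v|=n$, then $v\ne1\cdots1$, because that word is not old. So $v$ has the form $v'01\cdots1$, and a move of type 3 has weight one. This proves the claim.

Now consider a norm query $u$ with
$$|\langle u_0,\omega\rangle|\le\tau|u_0|.\tag{3.7}$$
By (3.2), each $F_j$ vanishes near its argument in (3.4), unless that argument is zero. In the latter case $N_j^p$ and its gradient vanish, since $p>1$. The answer therefore agrees with the answer for the reference norm obtained by setting every $F_j=0$. That norm depends on none of the hidden vectors.

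*Step 5. The lower bound.* Choose $\omega$ and all the $a_v$ independently and uniformly on the unit sphere. Fix the random choices of a method making fewer than $2^n$ queries.

Consider an ideal run in which the $i$th query is answered by $T_i$ or by the reference norm. In this run, the $i$th query depends only on $a^{(1)},\dots,a^{(i-1)}$, and the output is independent of $\omega$. Call the run *good* if:

- the $i$th query is $i$-generic whenever it is a query to $T$;
- every norm query satisfies (3.7);
- the output satisfies $|\langle x_0,\omega\rangle|\le\tau$.

By Lemma 2.10, the probability that the run is not good is at most
$$2^{2n+1}e^{-m\tau^2/2}\le2^{2n+1}e^{-4n}\le2^{-n}.$$
By Step 4 and induction on the queries, a good ideal run coincides with the actual run. Its output satisfies
$$\|x-z\|\ge|x_0+\omega|\ge1-\tau>\tfrac12,\qquad\|x-Tx\|\ge\gamma\|x-z\|>\tfrac\gamma2.$$
Averaging over the random choices of the method, and then selecting the hidden vectors, proves (ii). ∎

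The two theorems give the classification.

**Theorem 3.5.** *Let $1<p<\infty$ and let $X$ be a Banach space. Then $L_p(X)$ is tractable if and only if $\|\cdot\|_X^p$ is a polynomial.*

*Proof.* Suppose that $\|\cdot\|_X^p$ is a polynomial, and let $f_1,\dots,f_d\in L_p(X)$. For each $t$, the function $x\mapsto\|\sum_ix_if_i(t)\|_X^p$ is a polynomial of degree at most $p$. Its coefficients are fixed linear combinations of finitely many of its values, so they are integrable in $t$. Hence the $p$th power of the norm of $L_p(X)$ is a polynomial, and Theorem 3.1 applies.

Otherwise, apply Theorem 3.4 with $\varepsilon=\gamma/2$. Any polynomial in $d$ and $\log(M/\varepsilon)$ is bounded by a polynomial in $n$, and is less than $2^n$ for large $n$. ∎

**Corollary 3.6.** *Let $1<p,q<\infty$.*

*(i) $L_p$ is tractable if and only if $p$ is an even integer.*

*(ii) $L_p(L_q)$ is tractable if and only if $q$ is an even integer and $p/q$ is an integer.*

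*(iii) $L_2(X)$ is tractable if and only if $X$ is a Hilbert space.*

*Proof.* Parts (i) and (iii), and sufficiency in (ii), follow at once from Theorem 3.5.

If $L_p(L_q)$ is tractable, then $p$ is even and $R(t)=(1+|t|^q)^{p/q}$ is a polynomial. The function $|t|^q=R(t)^{q/p}-1$ is then analytic near zero, so $q$ is even. Finally, $R^q=(1+t^q)^p$ and the roots of $1+t^q$ are simple. Hence $q$ divides $p$. ∎

Recall that $Y$ is *finitely representable* in $E$ if every finite-dimensional subspace of $Y$ embeds in $E$ with distortion arbitrarily close to one.

**Corollary 3.7.** *Let $1<p<\infty$, and suppose that $E\oplus_pE$ is finitely representable in $E$. Then $E$ is tractable by a method that queries only $T$ if and only if $\|\cdot\|_E^p$ is a polynomial. For $\ell_p$ and $S_p$, this holds exactly when $p$ is an even integer.*

*Proof.* Sufficiency is Theorem 3.1. Conversely, iteration of the hypothesis and approximation by simple functions show that $L_p(E)$ is finitely representable in $E$.

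If $\|\cdot\|_E^p$ is not a polynomial, take the problems of Theorem 3.4 with $X=E$. Replace each norm by the norm $\|\cdot\|'$ of a subspace of $E$ satisfying
$$\|u\|\le\|u\|'\le(1+\gamma/2)\|u\|.$$
The mappings remain quasi-nonexpansive, $M$ at most doubles, and residuals do not decrease. Since the answers to queries are unchanged, Theorem 3.4(ii) still applies.

The spaces $\ell_p$ and $S_p$ satisfy the hypothesis, using disjoint supports and block diagonal matrices respectively. ∎

**Remark 3.8.** Theorem 3.4 is compatible with [8, 10, 11]. Those papers concern nonexpansive mappings of a cube with the explicitly known norm of $\ell_p^d$. Here the mapping is quasi-nonexpansive, and the subspace of $L_p(X)$ is accessible only through queries.

## 4. Conclusions

For finite-dimensional quasi-nonexpansive problems in $L_p(X)$, one algebraic property decides whether polynomially many evaluations suffice. If the $p$th power of the norm is a polynomial, the metric inequality becomes a half-space condition on polynomials, and the ellipsoid method applies. If it is not, the space contains every sufficiently small smooth perturbation of a Euclidean norm. Such perturbations can conceal an exponentially long descent path.

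Three questions are left open. The first is whether the lower bound holds for nonexpansive mappings. The second concerns the running time on general convex subsets of an explicitly given $\ell_p^d$ when $p$ is not even. The third is whether $2^{\Omega(\sqrt d)}$ can be improved to $2^{\Omega(d)}$.
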